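# LACE: Exact localization with many constraints and no convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Localization splits a probability measure into small pieces on which given functions keep their means. For one function, optimal transport does this for every measure, with pieces whose mean variance is at most the variance of a 1-Lipschitz function. Klartag conjectured an extension to $k$ functions, but Ciosmak showed that the proposed pieces need not keep the means. We prove that the predicted bound on their size survives, up to a factor $O(\log k)$, for every measure with finite second moment and in every dimension. We also prove that a Poincaré constant $C_P$ alone gives pieces of mean variance at most $4kC_P$, which is optimal up to the factor 4. Our method, LocAlization by Concept Erasure (LACE), treats the constraints as concepts and erases them in sequence. As an application, we determine up to the same logarithm the worst-case distortion needed to make data exactly independent of an unobserved attribute.

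## 1 Introduction

Many inequalities in high dimensions are proved by **localization** [15, 19, 24]. Given a measure $\mu$ on $\mathbb R^d$ and a function $\varphi$, one writes $\mu$ as a mixture of small pieces, each giving $\varphi$ the same mean as $\mu$ does. For real-valued $\varphi$, the pieces can be taken to be the rays of an optimal transport problem [12, 20]. A single 1-Lipschitz function is an isometry on every ray, so concentration of $\mu$ forces the pieces to be short.

Much less is known when $\varphi$ takes values in $\mathbb R^k$. Bisection gives $k$-dimensional pieces [14], but bounding their size takes a convexity assumption. Klartag [20, Ch. 6] proposed using the maximal sets on which an optimal 1-Lipschitz map into $\mathbb R^k$ is an isometry. He conjectured that these leaves preserve the mean of $\varphi$, and Ciosmak [7] disproved this. That leaves open the quantitative content of the conjecture, which we formulate as follows.

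*Can $k$ means always be preserved exactly by pieces that are essentially no larger than the variance of a 1-Lipschitz map into $\mathbb R^k$? In particular, does a spectral gap give pieces of variance $O(k)$, regardless of the dimension?*

In this work we answer the second question positively, and the first positively up to a factor $O(\log k)$ (§3). We also show that some loss is unavoidable (§5.3).

The approach comes from concept erasure. Belrose et al. [4] showed that hiding a label from linear classifiers is equivalent to equalizing conditional means, and their method LEACE enforces this by a least-squares edit. Their *concept scrubbing* procedure chains such edits, fitting each to the output of the preceding ones. Localization also asks for equal conditional means, so a decomposition can be read as a randomized eraser. Unlike partitions, erasers can be composed, and a mean that has been erased stays erased. We call the resulting method **LocAlization by Concept Erasure (LACE)** (§4).

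## 2 Preliminaries

Let $X$ be a random vector in $\mathbb R^d$ with law $\mu$ and finite second moment. We write $|\cdot|$ for the Euclidean norm and $\operatorname{Var}V=\mathbb E|V-\mathbb EV|^2$. Logarithms are natural.

**Definition 2.1** (Eraser). Let $\varphi:\mathbb R^d\to\mathbb R^k$ be $\mu$-integrable. An **eraser** for $\varphi$ is a random vector $Y$ in $\mathbb R^d$, jointly defined with $X$, such that
$$\mathbb E[\varphi(X)\mid Y]=\mathbb E\,\varphi(X)\quad\text{almost surely.}$$
Its **pieces** are the conditional laws of $X$ given $Y$.

For discrete $Y$, this says that $\varphi(X)$ linearly guards $Y$ in the sense of [4].

**Definition 2.2** (Localization Cost). Let $e(\varphi)$ be the infimum of $\mathbb E|X-Y|^2$ over erasers for $\varphi$. The **localization cost** $e_k$ is the supremum of $e(\varphi)$ over integrable $\varphi:\mathbb R^d\to\mathbb R^k$.

If $V$ is any random element with $\mathbb E[\varphi(X)\mid V]$ constant, then $Y=\mathbb E[X\mid V]$ is an eraser. So $e(\varphi)$ is the least mean variance of the pieces among all decompositions of $\mu$ that preserve the mean of $\varphi$.

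**Definition 2.3** (Spread). The **$k$-spread** of $X$ is
$$s_k=\sup\{\operatorname{Var}u(X)\ :\ u:\mathbb R^d\to\mathbb R^k\text{ is 1-Lipschitz}\}.$$

The case $k=1$ is the spread constant of [2]. The sequence $s_k$ is nondecreasing and satisfies $s_{k+l}\le s_k+s_l$. If $\operatorname{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$ for smooth $f$, then $s_1\le C_P$. By Kirszbraun's extension theorem, it suffices to define $u$ on the support of $\mu$.

Restricting to linear $u$ gives the sum of the top $k$ eigenvalues of the covariance of $X$. This is also the largest cost LEACE can incur on a concept of rank $k$.

## 3 Theoretical Results

Our main result compares the localization cost with the spread.

**Theorem 3.1.** *For every $d$, every $X$ with finite second moment and every $k\ge1$:*

1. $e_k\ge s_k$.
2. $e_1=s_1$.
3. $e_k\le4k\,s_1$, *and this bound is met by erasers with the same law as $X$.*
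4. $e_k\le1300\,s_k\log(2k+2)$.

Klartag's conjecture would have given $e_k=s_k$ for absolutely continuous $\mu$. The upper bound in part 2 is the known transport argument, and parts 3 and 4 are the new results. We prove part 1 in §3.2, parts 2 and 3 in §4.2, and part 4 in §4.4. Appendix B reduces the upper bounds to finitely supported $\mu$.

### 3.1 Localization Is Perfect Erasure

**Lemma 3.2.** *Let $Z$ take values in $\{0,\dots,k\}$, and put $\varphi_j(x)=\mathbb P(Z=j\mid X=x)$ for $1\le j\le k$. Suppose $Y$ is conditionally independent of $Z$ given $X$. Then $Y$ is independent of $Z$ if and only if it is an eraser for $\varphi$.*

*Proof.* Conditional independence gives $\mathbb P(Z=j\mid Y)=\mathbb E[\varphi_j(X)\mid Y]$. ∎

Independence from $Z$ survives any further processing of $Y$. This suggests handling the constraints one after another.

### 3.2 Small Pieces Imply Small Spread

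*Proof of Theorem 3.1, part 1.* Let $u:\mathbb R^d\to\mathbb R^k$ be 1-Lipschitz and let $Y$ be an eraser for $u$. The best least-squares predictor of $u(X)$ from $Y$ is then a constant. Hence
$$\operatorname{Var}u(X)\le\mathbb E|u(X)-u(Y)|^2\le\mathbb E|X-Y|^2.\qquad∎$$

### 3.3 Small Convex Waists Imply Small Pieces

From here through §4.4, $\mu$ has finite support $\Omega$ with at least two points, and $\varphi$ is centered. For $a:\Omega\to\mathbb R^k$ and $c\in\operatorname{conv}a(\Omega)$, define
$$h_c(x)=\min\Big\{\int|x-y|^2\,d\nu(y)\ :\ \nu\text{ a probability measure on }\Omega,\ \int a\,d\nu=c\Big\}.$$
This is a convexified squared distance from $x$ to the fiber $\{a=c\}$. By Minkowski's inequality, $\sqrt{h_c}$ is 1-Lipschitz.

**Lemma 3.3.** *Suppose that for every $a:\Omega\to\mathbb R^k$ there is a $c$ with $\mathbb E\,h_c(X)\le D$. Then every $\varphi:\Omega\to\mathbb R^k$ has an $\Omega$-valued eraser with $\mathbb E|X-Y|^2\le D$.*

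*Proof.* The best $\Omega$-valued eraser solves a linear program: minimize $\sum\pi(x,y)|x-y|^2$ over $\pi\ge0$, subject to
$$\sum_y\pi(x,y)=\mu(x)\ \text{ for all }x,\qquad\sum_x\pi(x,y)\varphi(x)=0\ \text{ for all }y.$$
A constant $Y$ is feasible. By duality, the optimal value is
$$\max_{a:\Omega\to\mathbb R^k}\ \mathbb E\min_{y\in\Omega}\big(|X-y|^2+a(y)\cdot\varphi(X)\big).$$
Averaging over the measure that attains $h_c(X)$ bounds the inner minimum by $h_c(X)+c\cdot\varphi(X)$. The last term has mean zero. ∎

## 4 Localization by Concept Erasure

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Operators act on vector-valued functions coordinatewise, and $\mathrm{id}:\Omega\to\mathbb R^d$ is the inclusion.

A **positive kernel** is a Markov matrix $K$ on $\Omega$ that is self-adjoint and positive semidefinite on $L^2(\mu)$. It preserves $\mu$ and satisfies $0\preceq K^2\preceq K\preceq I$. Its **energy** is
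$$\mathcal E(K)=\langle\mathrm{id},(I-K)\,\mathrm{id}\rangle.$$

### 4.1 Scrubbing Costs Add

The triangle inequality allows $m$ edits of unit squared size to have total squared size $m^2$. For positive kernels the growth is linear. The next lemma adapts Gao's quantum union bound [13, 26] from projections to such kernels.

**Lemma 4.1.** *Let $K_1,\dots,K_m$ be positive kernels. Draw $X_0\sim\mu$, and draw $X_j$ from $K_j(X_{j-1},\cdot)$ for $j=1,\dots,m$. Then $X_m\sim\mu$, and for every function $g$,*
$$\mathbb E[g(X_0)\mid X_m]=(K_m\cdots K_1g)(X_m),\qquad\mathbb E|g(X_m)-g(X_0)|^2\le4\sum_{j=1}^m\langle g,(I-K_j)g\rangle.$$
*In particular, $\mathbb E|X_m-X_0|^2\le4\sum_j\mathcal E(K_j)$.*

*Proof.* We may take $g$ to be scalar. Put $g_0=g$, $g_j=K_jg_{j-1}$ and $Q_j=I-K_j$. For any $f$,
$$\mathbb E[g(X_0)f(X_m)]=\langle g,K_1\cdots K_mf\rangle=\langle g_m,f\rangle,$$
which is the first identity.

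Let $\Delta=\mathbb E(g(X_m)-g(X_0))^2=2\langle g,g-g_m\rangle$. Telescoping and applying Cauchy–Schwarz to the forms $Q_j$ gives
$$\Delta=2\sum_j\langle g,Q_jg_{j-1}\rangle\le2\Big(\sum_j\langle g,Q_jg\rangle\Big)^{1/2}\Big(\sum_j\langle g_{j-1},Q_jg_{j-1}\rangle\Big)^{1/2}.$$
Since $K_j^2\preceq K_j$, we have $\langle g_{j-1},Q_jg_{j-1}\rangle\le\|g_{j-1}\|^2-\|g_j\|^2$. The last sum is therefore at most
$$\|g\|^2-\|g_m\|^2=\Delta-\|g-g_m\|^2\le\Delta.$$
Rearranging proves the claim. ∎

### 4.2 Erasing One Constraint at a Time

The following is a discrete form of the transport-ray decomposition [12, 20].

**Lemma 4.2.** *Let $\psi:\Omega\to\mathbb R$ have mean zero. Then $e(\psi)\le s_1$, and there is a positive kernel $K$ with $K\psi=0$ and $\mathcal E(K)\le s_1$.*

*Proof.* Let $\gamma$ be an optimal transport plan from $\psi^+\mu$ to $\psi^-\mu$ for the cost $|x-y|$. By Kantorovich duality, some 1-Lipschitz $f$ satisfies $f(x)-f(y)=|x-y|$ whenever $\gamma(x,y)>0$.

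Define a label $V$ as follows. If $\psi(X)=0$, set $V=X$. Otherwise $V$ is a pair $(x,y)$ in the support of $\gamma$, with
$$\mathbb P\big(X=x,\,V=(x,y)\big)=\frac{\gamma(x,y)}{\psi(x)},\qquad\mathbb P\big(X=y,\,V=(x,y)\big)=\frac{\gamma(x,y)}{|\psi(y)|}.$$
The marginals of $\gamma$ make this consistent with $X\sim\mu$. By construction, $\mathbb E[\psi(X)\mid V]=0$. Since $f$ is an isometry on each piece,
$$\mathbb E\operatorname{Var}(X\mid V)=\mathbb E\operatorname{Var}(f(X)\mid V)\le\operatorname{Var}f(X)\le s_1.$$
This proves $e(\psi)\le s_1$.

Now let $K$ resample $X$ given $V$, so that $Kg=\mathbb E\big[\mathbb E[g(X)\mid V]\mid X\big]$. Then
$$\langle g,Kg'\rangle=\mathbb E\big[\mathbb E[g(X)\mid V]\,\mathbb E[g'(X)\mid V]\big].$$
So $K$ is a positive kernel, $K\psi=0$, and $\mathcal E(K)=\mathbb E\operatorname{Var}(X\mid V)$. ∎

Fitting one kernel to each original coordinate of $\varphi$ would not work, because each kernel changes the conditional means of the other coordinates. As in concept scrubbing [4, §6], we fit each eraser to what its predecessors leave behind.

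> **Algorithm 1: LACE**
>
> **Input:** a measure $\mu$ and centered functions $\varphi_1,\dots,\varphi_k$.
>
> 1. For $j=1,\dots,k$, set $\psi_j=K_{j-1}\cdots K_1\varphi_j$, and let $K_j$ be the kernel of Lemma 4.2 for $\psi_j$.
> 2. Starting from $X_0=X$, apply $K_1,\dots,K_k$ in order.
> 3. Return $Y=X_k$.

*Proof of Theorem 3.1, parts 2 and 3.* Part 2 follows from part 1 and Lemma 4.2. In Algorithm 1, each $\psi_j$ has mean zero, and
$$K_k\cdots K_1\varphi_j=K_k\cdots K_{j+1}(K_j\psi_j)=0.$$
By Lemma 4.1, $Y$ is an eraser with law $\mu$, and $\mathbb E|X-Y|^2\le4ks_1$. ∎

**Implications for prior work.** Suppose $\mu$ has density $e^{-U}$ with $\nabla^2U\succeq\kappa I$. Its $k$-dimensional convex pieces have variance at most $k/\kappa$, by the Brascamp–Lieb inequality. Since $C_P\le1/\kappa$, part 3 recovers this bound up to a factor 4 while using only the variance of scalar Lipschitz functions.

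### 4.3 Least-Squares Scrubbing

The bound $4ks_1$ is wasteful when a few directions carry most of the variance. To reach $s_k$, we shrink all the conditional means together, in many small steps. The cost of the steps is controlled by the same optimal map that appears in Klartag's conjecture. We use its Lagrange multipliers as the jump rates of a Markov chain, and we refit the map after every step.

**Theorem 4.3.** *For every $\psi:\Omega\to\mathbb R^n$ and $t>0$, there is a coupling $(X,Y)$ with both marginals $\mu$ such that*
$$\mathbb E|X-Y|^2\le4t\,s_n,\qquad\operatorname{Var}\mathbb E[\psi(X)\mid Y]\le e^{-t}\operatorname{Var}\psi(X).$$

*Proof.* Assume $\psi$ is centered and nonzero. Maximize $\langle\psi,u\rangle$ over $u:\Omega\to\mathbb R^n$, subject to $|u(x)-u(y)|^2\le|x-y|^2$ for all distinct $x,y$. The maximum $M$ is attained, since adding a constant to $u$ changes nothing. It is positive, since a small multiple of $\psi$ is feasible.

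The point $u=0$ is strictly feasible, so the Karush–Kuhn–Tucker conditions hold at a maximizer $u$. They give symmetric weights $\omega_{xy}\ge0$, vanishing unless $|u(x)-u(y)|=|x-y|$, such that
$$Lu=\psi,\qquad\text{where }(Lg)(x)=\frac1{\mu(x)}\sum_{y\ne x}\omega_{xy}\big(g(x)-g(y)\big).$$
The operator $L$ is self-adjoint, with $\langle g,Lg\rangle=\sum_{\{x,y\}}\omega_{xy}|g(x)-g(y)|^2$. Because only tight pairs carry weight,
$$\langle\mathrm{id},L\,\mathrm{id}\rangle=\langle u,Lu\rangle=M.\tag{1}$$
Two applications of Cauchy–Schwarz give
$$M^2\le\|\psi\|^2\operatorname{Var}u(X)\le\|\psi\|^2s_n,\qquad\|\psi\|^4=\langle\psi,Lu\rangle^2\le M\langle\psi,L\psi\rangle.$$
Together these imply
$$\langle\psi,L\psi\rangle/M\ge\|\psi\|^2/s_n.\tag{2}$$

Let $\rho$ be the least distance between points of $\Omega$. By (1), $\sum_{\{x,y\}}\omega_{xy}\le M/\rho^2$. Hence for
$$0<\eta\le\eta_0:=\tfrac12\rho^2\min_x\mu(x),$$
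the matrix $K=I-\eta L/M$ is Markov with diagonal entries at least $1/2$. It is therefore a positive kernel. By (1) and (2),
$$\mathcal E(K)=\eta,\qquad\|K\psi\|^2\le\langle\psi,K\psi\rangle\le(1-\eta/s_n)\|\psi\|^2.$$

The threshold $\eta_0$ does not depend on $\psi$. Choose an integer $m>t$ with $\eta=ts_n/m\le\eta_0$. Repeat the construction $m$ times, replacing $\psi$ by $K\psi$ each time and stopping early if it vanishes. The total energy is at most $ts_n$, and the squared norm shrinks by a factor of at most $(1-t/m)^m\le e^{-t}$. Lemma 4.1 completes the proof. ∎

### 4.4 From Approximate to Exact Erasure

Theorem 4.3 leaves a residual, and sending $t\to\infty$ ruins its cost bound. Instead we steer the conditional mean toward several targets that surround the desired value, and then mix the results. To place the targets we whiten the data. We first control outliers with a reweighting lemma of Cohen et al. [9], which is proved in Appendix C.

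**Lemma 4.4.** *For every $v:\Omega\to\mathbb R^n$ there is $g:\Omega\to[0,1]$ with $\mathbb Eg\ge1/2$ such that*
$$g(x)\,v(x)v(x)^T\preceq2n\,\mathbb E[g\,vv^T]\quad\text{for all }x\in\Omega.$$

**Theorem 4.5.** *For every $a:\Omega\to\mathbb R^k$ there is a $c$ with $\mathbb E\,h_c(X)\le1300\,s_k\log(2k+2)$.*

*Proof.* **Whitening.** Let $n=k+1$ and $v=(a,1)$. Take $g$ from Lemma 4.4, and put
$$\Sigma=\mathbb E[g\,vv^T],\qquad b=\sqrt g\,(\Sigma^{1/2})^+v,\qquad c=\frac{\mathbb E[\sqrt g\,a]}{\mathbb E\sqrt g}.$$
The lemma places $\sqrt g\,v$ in the range of $\Sigma$, so $\Sigma^{1/2}b=\sqrt g\,v$. Let $\xi_1,\dots,\xi_r$ be an orthonormal basis of this range, where $1\le r\le n$. In these coordinates, $\mathbb E[bb^T]=I_r$ and $|b|^2\le2n$.

**Scrubbing toward $2r$ targets.** For $j=(i,\sigma)\in\{1,\dots,r\}\times\{\pm1\}$, define
$$w_j=1+\frac{\sigma b_i}{\sqrt{2n}}\in[0,2],\qquad\psi_j=w_jb.$$
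Then $\mathbb E\psi_j=\mathbb Eb+\sigma\xi_i/\sqrt{2n}$ and $\operatorname{Var}\psi_j\le4r$.

Apply Theorem 4.3 separately to each $\psi_j$, with $t=5\log(2n)$. Let $\pi_j^x$ be the conditional law of the first component of the $j$th coupling, given that the second equals $x$. Set
$$\delta_j(x)=\int\psi_j\,d\pi_j^x-\mathbb E\psi_j,\qquad D_j(x)=\int|x-y|^2\,d\pi_j^x(y).$$
The second marginal is $\mu$, so $\mathbb E|\delta_j|^2\le4r/(32n^5)$ and $\mathbb ED_j\le4ts_n$.

Let $G$ be the set where $|\delta_j|\le1/(r\sqrt{2n})$ for all $j$. By Markov's inequality,
$$\mu(\Omega\setminus G)\le2r\cdot2nr^2\cdot\frac{4r}{32n^5}\le\frac12.$$

**Cancelling the residual.** Fix $x\in G$. For $z\in[-1,1]^r$, put $\lambda_{(i,\sigma)}(z)=(1+\sigma z_i)/(2r)$. These weights lie in $[0,1/r]$, sum to one, and satisfy
$$\sum_j\lambda_j(z)\int\psi_j\,d\pi_j^x=\mathbb Eb+\frac z{r\sqrt{2n}}+\sum_j\lambda_j(z)\delta_j(x).\tag{3}$$
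The affine map $z\mapsto-r\sqrt{2n}\sum_j\lambda_j(z)\delta_j(x)$ sends the cube into itself, so it has a fixed point. At that point the right side of (3) equals $\mathbb Eb$.

Multiplying (3) by $\Sigma^{1/2}$ shows that the measure
$$\tilde\nu=\sum_j\lambda_j(z)\,w_j\sqrt g\;\pi_j^x$$
satisfies $\int v\,d\tilde\nu=\mathbb E[\sqrt g\,v]$. The last coordinate says that $\tilde\nu$ has mass $\mathbb E\sqrt g\ge1/2$. The other coordinates say that its normalization gives $a$ the mean $c$. Therefore $h_c(x)\le\frac4r\sum_jD_j(x)$ on $G$. Since $s_n\le2s_k$,
$$\mathbb E[h_c\mathbf 1_G]\le32\,t\,s_n\le320\,s_k\log(2k+2).$$

**Extending from $G$.** The function $f=\sqrt{h_c}$ is 1-Lipschitz, so $\operatorname{Var}f\le s_1$. By the triangle inequality,
$$\sqrt{\mu(G)}\;\mathbb Ef\le\|f\mathbf 1_G\|+\sqrt{s_1}.$$
It follows that
$$\mathbb Eh_c=(\mathbb Ef)^2+\operatorname{Var}f\le4\,\mathbb E[h_c\mathbf 1_G]+5s_1\le1300\,s_k\log(2k+2).\qquad∎$$

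Theorem 4.5 and Lemma 3.3 together prove part 4 of Theorem 3.1.

### 4.5 Extension to Riemannian Manifolds

Lemma 4.1 controls Euclidean distances only, but Lemma 3.3 holds in any finite metric space. Under positive Ricci curvature, its hypothesis follows from two known results.

The first is the Yao–Yao theorem [23, 32]. A probability measure on $\mathbb R^k$ that vanishes on hyperplanes admits a point $c$ and $2^k$ cones, each of mass $2^{-k}$, such that every closed half-space containing $c$ contains one of the cones.

The second concerns the normalized volume $\mu$ of a closed connected manifold with $\mathrm{Ric}\ge\kappa>0$. Every set $A$ of positive measure satisfies $\int e^{\kappa\,\mathrm{dist}(x,A)^2/4}\,d\mu\le1/\mu(A)$ [10].

**Theorem 4.6.** *On such a manifold, every integrable $\mathbb R^k$-valued function has a manifold-valued eraser with $\mathbb E\,\mathrm{dist}(X,Y)^2\le6k/\kappa$.*

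*Proof.* Partition the manifold into finitely many cells of diameter at most $\delta$. Collapse each cell onto one of its points, and replace $\varphi$ by its cell averages. Call the resulting space $\Omega$, and let $a:\Omega\to\mathbb R^k$.

Apply the Yao–Yao theorem to the law of $a$ plus noise uniform in a ball of radius $\varepsilon$. Let $A_i\subseteq\Omega$ be the set where $a$ is within $\varepsilon$ of the $i$th cone, so that $A_i$ has mass at least $2^{-k}$. Any choice of one point from each cone has $c$ in its convex hull, since otherwise a closed half-space containing $c$ would miss all the chosen points.

Let $\varepsilon\to0$ along a sequence on which the $A_i$ are constant and $c$ converges. In the limit, $c\in\operatorname{conv}\{a(y_i)\}$ for every choice of $y_i\in A_i$. Hence $h_c(x)\le\max_i\mathrm{dist}(x,A_i)^2$.

Let $B_i$ be the union of the cells represented in $A_i$. By Jensen's inequality,
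$$\mathbb E\max_i\mathrm{dist}(X,B_i)^2\le\frac4\kappa\log\sum_i\frac1{\mu(B_i)}\le\frac{4k\log4}\kappa\le\frac{6k}\kappa.$$
So Lemma 3.3 applies with $D=(\sqrt{6k/\kappa}+2\delta)^2$. Now let $\delta\to0$ along refining partitions, as in Appendix B. ∎

## 5 Evaluation

### 5.1 Measures with a Spectral Gap

If $X$ has identity covariance and $k\le d$, a coordinate projection shows that $s_k\ge k$. Theorem 3.1 then gives
$$k\le e_k\le4k\,C_P.$$
The standard Gaussian has $C_P=1$, so the upper bound is optimal up to the factor 4. Poincaré inequalities tensorize, so $e_k$ has order $k$ for products of any fixed law with a spectral gap, including multimodal laws.

For log-concave measures, $C_P$ and $s_1$ agree up to a universal constant [25]. The dimension-free bound on $C_P$ proposed by Kannan, Lovász and Simonovits [19] is therefore equivalent to $e_k=O(k)$ for all isotropic log-concave measures. Any estimate on $C_P$ transfers directly. For example, [22] gives $e_k=O(k\log d)$.

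### 5.2 Perfect Erasure without Labels

**Corollary 5.1.** *For an attribute $Z$ with $k+1$ values, consider the least distortion $\mathbb E|X-Y|^2$ of a randomized map that sees only $X$ and outputs $Y$ independent of $Z$. Its supremum over attributes lies between*
$$s_k\qquad\text{and}\qquad\min\{4ks_1,\ 1300\,s_k\log(2k+2)\}.$$
*For binary attributes it equals $s_1$.*

*Proof.* The upper bounds follow from Lemma 3.2 and Theorem 3.1. For the lower bound, let $u$ be bounded and 1-Lipschitz. For small $\varepsilon>0$, set $\mathbb P(Z=j\mid X)=\frac1{k+1}+\varepsilon u_j(X)$ for $1\le j\le k$. Every admissible $Y$ is an eraser for $u$, so its distortion is at least $\operatorname{Var}u(X)$ by §3.2. Composing with projections onto large balls shows that bounded maps approach $s_k$. ∎

### 5.3 Exact Equality Fails

The value $e_k=s_k$ predicted by Klartag's conjecture cannot be reached by any method.

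**Theorem 5.2.** *If $X$ is uniform on the standard basis of $\mathbb R^5$, then*
$$e_2\ge\frac15+\frac1{\sqrt5}>\frac{16}{25}=s_2.$$

*Proof.* Let $\varphi$ send the five points to the vertices of a regular pentagon centered at the origin. The probability vectors $\nu$ with $\int\varphi\,d\nu=0$ form a polytope whose vertices have at most three atoms. These vertices are supported on the five triangles that contain the origin. Each has weights $p,\frac{1-p}2,\frac{1-p}2$ with $p=1/\sqrt5$.

The variance of $X$ under $\nu$ is $1-\sum_i\nu_i^2$. This is concave in $\nu$ and equals $1/5+1/\sqrt5$ at each vertex, so every piece has at least that variance.

Pillichshammer [27] proved that, among planar configurations of given size and diameter, the sum of squared distances is largest when the points are spread as evenly as possible over the vertices of an equilateral triangle. For five points of diameter $\sqrt2$, the sum over unordered pairs is $16$. Hence $s_2=16/25$. ∎

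## 6 Limitations and Future Work

We do not know whether the logarithm in part 4 of Theorem 3.1 is needed. Part 3 removes it whenever $s_k$ is comparable to $ks_1$, while Theorem 5.2 rules out only the constant 1.

Our results control the means and the sizes of the pieces, but not their shapes. Klartag's program also asks for convex pieces that inherit a curvature-dimension condition from $\mu$. LACE does not provide these.

Finally, our erasers are randomized and are built from the exact law of $(X,\varphi(X))$. We make no claim about learning them from samples or computing them efficiently in high dimensions.

## A Additional Related Work

Transport localization with one constraint extends to metric measure spaces with lower Ricci bounds [17]. For several constraints, Fradelizi and Guédon [16] describe the extreme points of constrained families of concave measures. Stochastic localization can also be steered to preserve constraints [11, 21]. Ciosmak [8] partly confirms the curvature half of Klartag's conjecture, and [7] proves mass balance under an additional absolute continuity hypothesis on the optimal transport. We know of no earlier dimension-free bound on $e_k$ in terms of $C_P$ or $s_k$ for general measures and $k\ge2$.

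Perfect privacy on finite alphabets is a known linear program [5, 28], and the duality in Lemma 3.3 is that of vector quantile regression [6]. Divol and Gaucher [18] pair the positive and negative parts of a signed measure to study fair regression with a hidden binary attribute. Recent methods for nonlinear erasure include [1, 29]. These works concern erasers for a given attribute, whereas Corollary 5.1 bounds the distortion for all attributes at once.

Lemma 4.1 is a time-inhomogeneous relative of Ball's Markov type 2 inequality for Hilbert space [3]. Multipliers of Lipschitz constraints are read as transition rates in [30]. Lemma 4.4 plays the role of Forster's radial isotropic position [31].

## B Reduction to Finite Support

Let $\mathcal F_m$ be the finite $\sigma$-field generated by the events $\{X\cdot\mathbf e_i\le j2^{-m}\}$, where $\mathbf e_i$ ranges over the standard basis and $|j|\le m2^m$. Put
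$$X^{(m)}=\mathbb E[X\mid\mathcal F_m],\qquad\Phi^{(m)}=\mathbb E[\varphi(X)\mid\mathcal F_m].$$
By martingale convergence, $X^{(m)}\to X$ in $L^2$ and $\Phi^{(m)}\to\varphi(X)$ in $L^1$.

The cells are disjoint products of intervals and contain their own barycenters. Hence $\Phi^{(m)}$ is a function of $X^{(m)}$. Moreover,
$$\Big|\sqrt{s_k(X^{(m)})}-\sqrt{s_k(X)}\Big|\le\big(\mathbb E|X^{(m)}-X|^2\big)^{1/2}\to0.$$

Let $Y^{(m)}$ be the eraser given by the finite case. The second moments of the $Y^{(m)}$ are bounded, so the triples $(X^{(m)},\Phi^{(m)},Y^{(m)})$ are tight. A subsequence converges in law to a triple $(X,\varphi(X),Y)$.

The $\Phi^{(m)}$ are uniformly integrable. Therefore the identity
$$\mathbb E\big[(\Phi^{(m)}-\mathbb E\varphi(X))\,f(Y^{(m)})\big]=0$$
passes to the limit for every bounded continuous $f$, and $Y$ is an eraser for $\varphi$. By lower semicontinuity, $\mathbb E|X-Y|^2$ is at most the limit inferior of the costs along the subsequence. If each $Y^{(m)}$ has the law of $X^{(m)}$, then $Y$ has the law of $X$. ∎

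## C Proof of Lemma 4.4

Write $\Sigma_g=\mathbb E[g\,vv^T]$. For $\varepsilon>0$, define
$$\ell_g(x)=g(x)\,v(x)^T(\Sigma_g+\varepsilon I)^{-1}v(x).$$
The set of $g\in[0,1]^\Omega$ with $\ell_g\le2n$ everywhere is compact and contains $0$. Choose $g$ in this set to maximize $\mathbb Eg$.

Raising $g(x)$ cannot increase $\ell_g$ at any other point. By maximality and continuity, $g(x)=1$ wherever $\ell_g(x)<2n$. Since
$$\mathbb E\ell_g=\operatorname{tr}\big(\Sigma_g(\Sigma_g+\varepsilon I)^{-1}\big)\le n,$$
the set $\{\ell_g=2n\}$ has measure at most $1/2$. Thus $\mathbb Eg\ge1/2$.

The condition $\ell_g(x)\le2n$ is equivalent to $g(x)v(x)v(x)^T\preceq2n(\Sigma_g+\varepsilon I)$. Letting $\varepsilon\to0$ along a sequence on which $g$ converges proves the lemma. ∎
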